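# The Price of Nonlinear Regressions in Locating the Change Point of a High Dimensional Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaul, Zhang, Tsampourakis and Michailidis locate a change in a $p$-dimensional subgaussian graphical model with error $O_p(\psi^{-2})$, where $\psi$ is the normalized jump in the nodewise regression coefficients. We determine how far this can be improved. The answer depends on the average distance $\omega$ between the nodewise regression functions and their best linear approximations. Consider $T$ independent subgaussian observations with one change, covariance eigenvalues bounded above and below, graphs of degree at most $s$, and at least $n\le T/3$ observations on each side, with $n$ known. For every $m$ between a constant and $n$, the smallest jump that permits localization to within $m$ satisfies
$$\psi^2\asymp\frac{\omega^2+p^{-1}}{m}+\frac sn\log\Big(1+\frac1s\sqrt{\frac nm}\Big).$$
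The dimension is unrestricted. One estimator attains this bound without knowing $\omega$, $s$ or $\psi$, and it comes with a confidence interval of matching length. In particular, under the signal condition of Kaul et al., linear regressions alone improve their rate to $1+\psi^{-2}/p$. The Gaussian likelihood can miss this gain even when both covariances are known.

*Keywords: high dimensions, graphical models, change point, minimax lower bound, misspecification.*

## 1 Introduction and problem formulation

Neighborhood selection (Meinshausen and Bühlmann, 2006) describes a graphical model through the linear regression of each variable on the others. When the model changes during the sampling period, one wishes to date the change. Kolar and Xing (2012) do so with fused nodewise regressions, Roy et al. (2017) treat Markov random fields, and Yang et al. (2026) treat Gaussian tensor models. For covariance changes measured in operator norm, Wang et al. (2017) give nearly minimax localization rates, and Moen (2024) studies minimax testing.

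Our starting point is Kaul, Zhang, Tsampourakis and Michailidis (2020, 2023), henceforth KZTM. They analyze nodewise least squares for subgaussian data. They obtain the rate $O_p(\psi^{-2})$, free of logarithms, together with limiting distributions. They prove no matching lower bound.

The subgaussian class contains laws whose nodewise regressions are truly linear, and laws for which the linear fit is only an approximation. The results of KZTM do not separate the two. We show that this distinction changes the optimal error by a factor as large as $p$.

**Problem formulation.** We observe independent mean zero vectors in $\mathbb R^p$, $p\ge2$, with
$$z_t\sim P\quad(1\le t\le k^0),\qquad z_t\sim Q\quad(k^0<t\le T).\tag{1.1}$$
Let $\Sigma$ and $\Delta$ be the covariances of $P$ and $Q$. As in KZTM, put
$$\mu_j=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j},\quad \gamma_j=\Delta_{-j,-j}^{-1}\Delta_{-j,j},\quad \eta_j=\mu_j-\gamma_j,\quad \xi^2=\sum_{j=1}^p\|\eta_j\|_2^2,\quad \psi=\frac{\xi}{\sqrt p}.$$
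For $z\sim P$, let $\varepsilon_j=z_j-z_{-j}^T\mu_j$. This residual is uncorrelated with $z_{-j}$, but its conditional mean need not vanish. Define the *nonlinearity* of $P$ by
$$\omega(P)^2=\frac1p\sum_{j=1}^p\big\|E(\varepsilon_j\mid z_{-j})\big\|_{L^4}^2.\tag{1.2}$$
Define $\omega(Q)$ likewise, and set $\omega=\omega(P)\vee\omega(Q)$.

The nonlinearity is zero for Gaussian and other elliptical laws, and for laws with independent coordinates. It remains zero when such laws are joined as independent blocks, or when such laws with common coefficients are mixed. Thus $\omega=0$ allows strong dependence among all coordinates, and $\|z\|_2^2$ need not concentrate.

**Key contributions.** Theorem 2.1 gives, up to constants, the smallest jump that allows any prescribed accuracy, jointly in $n,p,s$ and $\omega$. Here $n$ is a known lower bound on both segment lengths, written $Tl_T$ in KZTM. Under Conditions A and B below, and for $n\psi^2$ large, the estimator of Section 3 has error at most of order
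$$R=1+\frac{\omega^2+p^{-1}}{\psi^2}+\frac{\exp(-cn\psi^2/s)}{n\psi^4}.\tag{1.3}$$
Under the signal condition of KZTM the last term is bounded. Their rate is therefore optimal when $\omega$ is of order one, while for $\omega=0$ it improves to $1+\xi^{-2}$.

We draw three further conclusions. The variance condition behind their Brownian limit cannot hold if $\omega\to0$ and $p\to\infty$ (Corollary 2.1). Their least squares criterion attains the improved rate when given sufficiently accurate held-out nuisance estimates (Proposition 2.1). The Gaussian likelihood need not attain it (Proposition 2.2).

We know of no earlier localization bound involving $\omega$, but several ingredients have precedents. The conditioning argument of Lemma 2.1 is of the kind used for pseudo-likelihood scores by Comets and Janžura (1998) and Chatterjee (2007). The dense case $\psi^2\asymp(nm)^{-1/2}$ of our threshold has the form of the trade-off that Gerber and Polyanskiy (2022) found in other models. Its elbow resembles those of Collier et al. (2017) and Liu et al. (2019), with $n/m$ in place of the dimension.

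For the lower bound, Neykov et al. (2016) also control $\chi^2$ divergences by counting walks, and Johnson et al. (2009) relate Gaussian models to graph zeta functions. For the estimator, sample splitting with projection follows Wang and Samworth (2018), entrywise screening appears in Dette et al. (2018), and Cho and Li (2025) replace fitted regressions by covariances.

***Notation.*** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$, the entrywise product is $\circ$, and $\mathrm{dg}(X)$ is the diagonal part of $X$. Matrix entries are indexed by $e$ or $f$, and $X_U$ is $X$ with the entries outside $U$ set to zero. For a random matrix $Y$, put $\Gamma_Y=E\{\mathrm{vec}(Y)\mathrm{vec}(Y)^T\}$. Positive constants $c,C$ depend only on $\kappa,\sigma$ below, and $C_\alpha$ also depends on $\alpha$. They may change between occurrences.

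## 2 Theoretical analysis

### 2.1 Variance of the nodewise score

Fix $0<\kappa\le1/2$ and $\sigma^2\ge2$.

**Condition A (distributions).** *Under both $P$ and $Q$, $E\exp(v^Tz)\le\exp(\sigma^2\|v\|_2^2/2)$ for all $v\in\mathbb R^p$. The eigenvalues of $\Sigma$ and $\Delta$ are at least $\kappa$.*

**Condition B (model parameters).** *Each row of $\Sigma^{-1}$ and of $\Delta^{-1}$ has at most $s$ nonzero off-diagonal entries, where $1\le s\le p-1$. Moreover $n\le k^0\le T-n$ and $T\ge3n$.*

The choice $s=p-1$ imposes no sparsity. Condition A implies that all eigenvalues are at most $\sigma^2$. It also gives the following facts, and their analogues for $Q$:
$$\|v^Tz\|_{L^4}\le C\|v\|_2,\qquad(\Sigma^{-1}z)_j=(\Sigma^{-1})_{jj}\,\varepsilon_j,\qquad\|\mu_j\|_2\le\sigma^2/\kappa.\tag{2.1}$$
In particular $\psi\le C$ and $\omega\le C$.

A subgaussian quadratic form $z^TKz$ can have variance of order $p\|K\|_F^2$. For nodewise scores, the factor $p$ is due to nonlinearity alone.

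**Lemma 2.1.** *Suppose Condition A holds and $z\sim P$. For any $b_1,\dots,b_p\in\mathbb R^{p-1}$, the variable $S=\sum_j\varepsilon_jz_{-j}^Tb_j$ has mean zero and*
$$ES^2\le C\{1+p\,\omega(P)^2\}\sum_j\|b_j\|_2^2.$$

Taking $b_j=\eta_j$ gives the following.

**Corollary 2.1.** *Under Condition A, $\xi^{-2}p^{-1}\mathrm{var}\big(\sum_j\varepsilon_jz_{-j}^T\eta_j\big)\le C(\omega^2+p^{-1})$.*

Condition D(ii) of KZTM (2020), assumed in their limit theorems, requires the left side to have a positive limit. When $p\to\infty$, it therefore forces $\liminf\omega>0$. This excludes every Gaussian or elliptical sequence of models of diverging dimension.

### 2.2 The minimax jump size

For $\omega_0\in[0,1]$ and $\psi_0>0$, let $\mathcal M$ consist of all $(P,Q,k^0)$ that satisfy Conditions A and B with $\omega\le\omega_0$ and $\psi\ge\psi_0$. For an integer $m$, define
$$\mathcal R_m=\inf_{\hat k}\sup_{\mathcal M}\,pr\big(|\hat k-k^0|\ge m/2\big),\qquad \psi_*^2=\frac{\omega_0^2+p^{-1}}m+\frac sn\log\Big(1+\frac1s\sqrt{\frac nm}\Big).$$

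**Theorem 2.1.** *(i) If $1\le m\le n$ and $\psi_0\le c\,\psi_*$, then $\mathcal R_m\ge1/4$.*

*(ii) Let $0<\alpha<1$. If $C_\alpha\le m\le n$ and $\psi_0\ge C_\alpha\psi_*$, then $\mathcal R_m\le\alpha$. Algorithm 1 below attains this bound.*

The term $1/(pm)$ is the cost of locating a change between two known Gaussian laws. The term $\omega_0^2/m$ is the cost of nonlinearity. It too is present for known laws. In our example for this term the coordinates form a Markov chain, so conditional independence along a sparse graph cannot substitute for linearity. The last term is the cost of not knowing the graphs. It is free of $p$, and sparsity reduces its order only when $s\ll\sqrt{n/m}$.

**Remark 2.1** (On the signal condition). KZTM assume $\psi\gtrsim s\log^{3/2}(p\vee T)/\sqrt n$ and discuss whether this is sharp. The last term of (1.3) is already bounded when $n\psi^2\ge Cs\log n$. Moreover $R\le C\psi^{-2}$ whenever $n\psi^2\ge1$, for all $s$ and $p$. Part (i) with $m=n$ shows that a lower bound on $n\psi^2$ is necessary.

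**Remark 2.2** (On the restriction $m\ge C_\alpha$). Let $J$ be the adjacency matrix of the matching $\{1,2\},\{3,4\},\dots$. Let $P$ and $Q$ put mass $1/2$ at the origin, and otherwise be $N(0,\frac85(I+J/4))$ and $N(0,\frac85I)$. Then $\omega=0$ and $\psi\ge1/5$, but the total variation distance is at most $1/2$. Any estimator therefore errs with probability at least $1/4$ at one of two adjacent change points. So part (ii) does not extend to $m=1$.

### 2.3 Least squares and the Gaussian likelihood

**Proposition 2.1.** *Suppose Conditions A and B hold, and let $\hat\mu_j,\hat\gamma_j$ depend only on the first $n$ and last $n$ observations. Let $\tilde k$ minimize, over $n\le k\le T-n$,*
$$\sum_{t\le k}\sum_j(z_{tj}-z_{t,-j}^T\hat\mu_j)^2+\sum_{t>k}\sum_j(z_{tj}-z_{t,-j}^T\hat\gamma_j)^2.$$
*On the event $\sum_j(\|\hat\mu_j-\mu_j\|_2^2+\|\hat\gamma_j-\gamma_j\|_2^2)\le c\,\xi^2$, with conditional probability at least $1-\alpha$,*
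$$|\tilde k-k^0|\le C_\alpha\{1+(\omega^2+p^{-1})\psi^{-2}\}.$$

Estimates with the error bound assumed by KZTM meet this requirement once $n\psi^2\ge Cs\log(p\vee T)$.

**Proposition 2.2.** *Let $p\to\infty$ through even values, $\psi\to0$, and $k^0\wedge(T-k^0)\ge2\psi^{-2}$. There are laws satisfying Condition A, with $s=1$, $\omega=0$ and jump $\psi$, for which the following holds. The maximizer $\check k$ of the Gaussian likelihood, computed with the true $\Sigma$ and $\Delta$, satisfies*
$$\lim_{a\downarrow0}\ \limsup\ pr\big(|\check k-k^0|\le a\psi^{-2}\big)=0.$$

For example, when $\psi^2=1/p$, least squares with the true parameters has error $O_p(1)$ on these laws. The Gaussian likelihood has error at least of order $p$.

## 3 Construction of a feasible minimax estimator

Near the threshold of Theorem 2.1, the jump can be smaller than the usual error in estimating $\mu_j$ and $\gamma_j$. We therefore avoid estimating them. For square matrices define the bilinear map
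$$[X,Y]=\mathrm{dg}(X)Y-\mathrm{dg}(Y)X,\qquad\text{and put}\qquad G=[\Sigma,\Delta],\quad g=\|G\|_F.$$
Up to the factor $\Sigma_{jj}\Delta_{jj}$, the entry $G_{jk}$ is the change in the slope of the *simple* regression of $z_k$ on $z_j$.

Three facts make this useful. First, $g\ge c\,\xi$. Second, although $G$ may be dense, at most $3ps$ entries carry a fraction $\beta=(\kappa/\sigma^2)^6$ of $g^2$. Third, under $P$ every linear function of $[\Sigma,zz^T]$ is a nodewise score, so Lemma 2.1 applies to it.

---
**Algorithm 1:** Estimation of $k^0$.

**(Initialize):** Take six disjoint blocks of length $n_1=\lfloor n/6\rfloor$ among the first $n$ observations, and six among the last $n$. Let $\hat\Sigma_i$ and $\hat\Delta_i$ be the averages of $z_tz_t^T$ over the $i$th early and late blocks. Put $\hat G_i=[\hat\Sigma_i,\hat\Delta_i]$.

**Step 1:** Let $\mathcal L$ consist of $0$ and the numbers $2^i/\sqrt n\le1$, $i=0,1,\dots$. For $\lambda\in\mathcal L$, put
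$$(F_\lambda)_e=1\{|(\hat G_1)_e|\ge\lambda\},\qquad\hat\delta_\lambda=\langle F_\lambda\circ\hat G_2,\hat G_3\rangle.$$
Let $\hat\lambda$ be the largest $\lambda$ with $\hat\delta_\lambda\ge\beta\hat\delta_0/8$, or $0$ if there is none.

**Step 2:** Put $A=F_{\hat\lambda}\circ\hat G_4$ and $x_t=\big\langle A,\,[\hat\Sigma_5,z_tz_t^T]-\tfrac12\hat G_5\big\rangle$.

**(Output):** A minimizer $\hat k$ of $W(k)=\sum_{t=n+1}^kx_t$ over $n\le k\le T-n$.

---

The algorithm uses $n,\kappa,\sigma$, but not $\omega,s,\psi$. It takes $O(Tp^2)$ operations.

**Theorem 3.1.** *Suppose Conditions A and B hold, $0<\alpha<1$, and $n\psi^2\ge C_\alpha$. Then $|\hat k-k^0|\le C_\alpha R$ with probability at least $1-\alpha$, where $R$ is given in (1.3).*

The sixth blocks calibrate a confidence interval by exchangeability. See Hore and Ramdas (2026) for a general treatment of that principle in change point problems.

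---
**Algorithm 2:** Confidence interval for $k^0$.

**Step 1:** Cut each sixth block into $b=\lceil4/\alpha\rceil$ runs of length $L=\lfloor n_1/b\rfloor$. Form the partial sums of $x_t$ along each early run, and of $-x_t$ along each late run. Let $q$ be the maximum of zero and all these sums.

**(Output):** The smallest interval $\hat I$ containing $\{k:W(k)\le W(\hat k)+q\}$.

---

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $pr(k^0\in\hat I)\ge1-\alpha$. With probability at least $1-\alpha$, the length of $\hat I$ is at most $C_\alpha R$.*

The interval requires no choice between vanishing and non-vanishing jump regimes. Its coverage may be conservative, and we do not claim a limiting distribution for $\hat k$.

## Appendix A: Proofs of results in Section 2

**Proof of Lemma 2.1.** The mean is zero because $\varepsilon_j$ is uncorrelated with $z_{-j}$. Put $f_j=z_{-j}^Tb_j$, $r_j=E(\varepsilon_j\mid z_{-j})$ and $b^2=\sum_j\|b_j\|_2^2$. By (2.1), $S=z^TKz$ for a symmetric $K$ with $\|K\|_F\le Cb$.

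Let $h_j=2(Kz)_j-K_{jj}z_j$. Both $f_j$ and $S-z_jh_j$ are functions of $z_{-j}$, so their product is orthogonal to $\varepsilon_j-r_j$. Hence
$$ES^2=\sum_jE\{(\varepsilon_j-r_j)f_jz_jh_j\}+E\Big(S\sum_jr_jf_j\Big).$$
By Hölder's inequality, (2.1) and the Cauchy–Schwarz inequality,
$$ES^2\le C\sum_j\|b_j\|_2\|K_{j\cdot}\|_2+C\|S\|_{L^2}\sum_j\|r_j\|_{L^4}\|b_j\|_2\le Cb^2+C\sqrt p\,\omega(P)\,b\,\|S\|_{L^2}.$$
Solving for $\|S\|_{L^2}$ proves the lemma. ∎

**Proof of Theorem 2.1(i).** We compare $k^0=n+m$ with $k^0=n$, allowing $P$ to be random. Suppose the Kullback–Leibler divergence between the two laws of the data is at most $1/2$. Pinsker's inequality bounds their total variation distance by $1/2$, so every estimator errs by at least $m/2$ with probability at least $1/4$ under one of them. It thus suffices to give one such construction for each of the three terms of $\psi_*^2$, with $\psi^2$ at least a constant multiple of that term.

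*The term $1/(pm)$.* Let $Q=N(0,I)$. Let $P$ differ from it only by a correlation $a=1/(2\sqrt m)$ between the first two coordinates. Then $\omega=0$, $\psi^2=1/(2pm)$, and the divergence is $-\frac m2\log(1-a^2)\le1/4$.

*The term $\omega_0^2/m$.* Let $b=\omega_0/3$, and let $j'$ be the partner of $j$ in the matching $J$ of Remark 2.2. For $0\le a\le1/2$ define $P_a$ as follows. Draw a sign $\chi$ with mean $a$. Given $\chi$, draw uniform signs $y_1,\dots,y_p$ with $E(y_jy_{j'}\mid\chi)=b\chi$, independently across pairs and any unmatched coordinate. Set $z=(1+\chi/3)^{1/2}y$. Each $|z_j|$ reveals $\chi$, so $z_1,\dots,z_p$ is a Markov chain.

Given $\chi$, the moment generating function of a pair of signs is
$$\cosh t_1\cosh t_2+b\chi\sinh t_1\sinh t_2\le\exp\{(1+b)(t_1^2+t_2^2)/2\}.$$
So $P_a$ has variance proxy at most $16/9$. Its covariance is $(1+a/3)I+b(a+1/3)J$, whose eigenvalues exceed $1/2$ and whose inverse has degree at most one.

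The only nonzero coefficient of a matched node is $\theta_a=b(3a+1)/(3+a)\in[0,b]$, on its partner. Since $E(z_j\mid z_{-j})=b\chi z_{j'}$,
$$|E(\varepsilon_j\mid z_{-j})|\le2b\sqrt{4/3}\le\omega_0.$$
An unmatched node contributes zero to (1.2).

Take $P=P_a$ and $Q=P_0$ with $a=1/(2\sqrt m)$. These differ only in the law of $\chi$, so the divergence is at most $ma^2=1/4$. Also $\theta_a-\theta_0=8ab/(9+3a)\ge3ab/4$. At least $2p/3$ nodes are matched, so $\psi^2\ge\omega_0^2/(96m)$.

*The last term.* This term is at most $1/m$, so the first construction covers it if $p<12$. Assume $p\ge12$, and put
$$d=\sqrt{n/m},\qquad s_1=s\wedge\lfloor d\rfloor,\qquad\theta^2=\frac{\log(1+d/s_1)}{64n}.$$
Then $s_1^2\theta^2\le s_1d/(64n)\le1/64$.

*Step 1: the prior.* Build a simple graph $\mathcal G$ on $p$ vertices by inserting $\lfloor ps_1/8\rfloor$ edges in turn. Each is uniform among the nonadjacent pairs whose two degrees are below $s_1$. At most $p/4$ vertices ever reach degree $s_1$. So the number of available pairs is always at least
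$$\frac{3p}8\Big(\frac{3p}4-1\Big)-\frac{p^2}8\ge\frac{p^2}8.\tag{A.1}$$

For a multigraph $\mathcal H$ with adjacency matrix $A_{\mathcal H}$ and degree matrix $D_{\mathcal H}$, put
$$\Omega_{\mathcal H}=I+(\theta^2D_{\mathcal H}-\theta A_{\mathcal H})/(1-\theta^2).$$
Take $P=P_{\mathcal G}=N(0,\Omega_{\mathcal G}^{-1})$ and $Q=N(0,I)$. Since $\|\Omega_{\mathcal G}-I\|\le s_1\theta/(1-\theta)\le1/7$, Conditions A and B hold, and $\omega=0$.

The coefficient of node $j$ on each neighbor is $\theta/\{1+\theta^2(\deg j-1)\}\ge\theta/2$. There are at least $ps_1/16$ edges, so
$$\psi^2\ge s_1\theta^2/32\ge c\,(s/n)\log(1+d/s).$$
When $s>d$, the last inequality uses $s_1\ge d/2$ and $s\log(1+d/s)\le d$.

*Step 2: reduction to a second moment.* Let $\bar P_k=E_{\mathcal G}P_{\mathcal G}^{\otimes k}$ and $\Phi(k)=KL(\bar P_k\|Q^{\otimes k})$. By the chain rule, the divergence between our two hypotheses is $\Phi(n+m)-\Phi(n)$. Also, under $\bar P_{k+1}$,
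$$\Phi(k+1)-\Phi(k)=E\,KL\{\mathrm{law}(z_{k+1}\mid z_1,\dots,z_k)\,\|\,Q\}.$$
Dropping $z_1$ from the conditioning cannot increase the right side, by convexity of $KL$. By exchangeability, the result is $\Phi(k)-\Phi(k-1)$. So $\Phi$ is convex and nonnegative, and
$$\Phi(n+m)-\Phi(n)\le(m/n)\,\Phi(2n).\tag{A.2}$$

Let $\mathcal G'$ be an independent copy of $\mathcal G$. Let $\mathcal H$ be their union, with common edges kept twice. Then $\Omega_{\mathcal H}=\Omega_{\mathcal G}+\Omega_{\mathcal G'}-I\succ0$. A Gaussian integral and Theorem D.1 give
$$\int\frac{dP_{\mathcal G}\,dP_{\mathcal G'}}{dQ}=\Big(\frac{\det\Omega_{\mathcal G}\det\Omega_{\mathcal G'}}{\det\Omega_{\mathcal H}}\Big)^{1/2}=\Big(\frac{\zeta_{\mathcal H}}{\zeta_{\mathcal G}\zeta_{\mathcal G'}}\Big)^{1/2}\le\zeta_{\mathcal H}^{1/2}.$$
Since $KL\le\log(1+\chi^2)$, we obtain $\Phi(2n)\le\log E\zeta_{\mathcal H}^n$.

*Step 3: counting cycles.* The multigraph $\mathcal H$ has degrees at most $2s_1$ and multiplicities at most two. Count a pair of parallel edges as a cycle of length two.

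A closed non-backtracking walk completes a cycle when it first repeats a vertex. So some cyclic shift of the walk begins by traversing a cycle $\mathcal C$, in one of $2|\mathcal C|$ ways. The walk counts $\nu_k$ of Theorem D.1 therefore satisfy $\nu_k\le k\sum_{|\mathcal C|\le k}2|\mathcal C|(2s_1)^{k-|\mathcal C|}$. As $2s_1\theta\le1/4$,
$$n\log\zeta_{\mathcal H}\le4n\sum_{\mathcal C}|\mathcal C|\,\theta^{|\mathcal C|}.$$

Insert the edges of $\mathcal G$ and then those of $\mathcal G'$, and charge each cycle to its last edge. Let $a_\ell(i,j)$ count the paths of length $\ell$ from $i$ to $j$ in the current multigraph. Inserting $\{i,j\}$ incurs the charge
$$X_{ij}=4n\sum_{\ell\ge1}(\ell+1)\theta^{\ell+1}a_\ell(i,j).$$
We have $a_\ell(i,j)\le2(2s_1)^{\ell-1}$, $\sum_ja_\ell(i,j)\le(2s_1)^\ell$ and $\sum_{\ell\ge1}(\ell+1)4^{1-\ell}<4$. With $u=32n\theta^2$, these give
$$X_{ij}\le u,\qquad\sum_jX_{ij}\le s_1u.$$

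By (A.1), the next charge $X$ has conditional mean at most $4s_1u/p$. Convexity of the exponential on $[0,u]$ then yields
$$E(e^X\mid\text{past})\le1+(4s_1/p)(e^u-1).$$
There are at most $ps_1/4$ insertions, so
$$\log E\zeta_{\mathcal H}^n\le s_1^2(e^u-1)=s_1^2\{(1+d/s_1)^{1/2}-1\}\le d^2/2.$$
By (A.2), the divergence is at most $1/2$. ∎

**Proof of Theorem 2.1(ii).** Suppose $\psi^2\ge K\psi_*^2$ and $K\le m\le n$, with $K$ large. Put $x=s^{-1}\sqrt{n/m}$ and $u=n\psi^2/s$. Then $u\ge K\log(1+x)\ge Kx/(1+x)$, and $n\psi^2\ge Ks\log(1+1/s)\ge K\log2$. So Theorem 3.1 applies.

For large $K$ we have $e^{-cu}\le(1+x)^{-2}$. The last term of (1.3) equals $mx^2e^{-cu}/u^2$, and hence is at most $m/K^2$. Thus $R\le3m/K$. Choosing $K$ large in terms of $\alpha$ makes the error less than $m/2$. ∎

**Proof of Proposition 2.1.** Condition on the first and last $n$ observations. Put $\hat\eta_j=\hat\mu_j-\hat\gamma_j$ and $\hat\xi^2=\sum_j\|\hat\eta_j\|_2^2$. For small $c$, we have $\xi/2\le\hat\xi\le2\xi$. Up to an additive constant, the criterion is $\sum_{n<t\le k}x_t$ with independent $x_t$. For $t>k^0$, with residuals taken under $Q$,
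$$x_t=\sum_j(z_{t,-j}^T\hat\eta_j)^2+2\sum_jz_{t,-j}^T(\hat\gamma_j-\gamma_j)\,z_{t,-j}^T\hat\eta_j-2\sum_j\varepsilon_{tj}z_{t,-j}^T\hat\eta_j.$$
Its mean is at least $\kappa\hat\xi^2-2\sigma^2\sqrt c\,\xi\hat\xi\ge\kappa\xi^2/8$ for small $c$. The first two sums have $L^2$ norm at most $C\xi^2$ by (2.1). The third has variance at most $C(1+p\omega^2)\xi^2$ by Lemma 2.1. The case $t\le k^0$ is symmetric, with the opposite sign. Lemma D.2 completes the proof. ∎

**Proof of Proposition 2.2.** Let $\Sigma=I$ and $\Delta=(1+\psi)(I+\psi J)$. Let $z_t$ be a Gaussian vector with the relevant covariance, multiplied by $\sqrt{r_t}$, where $r_t$ is independent of it and uniform on $\{1/2,3/2\}$. Then $\omega=0$, the jump is $\psi$, and Condition A holds for small $\psi$.

The estimator $\check k$ minimizes the partial sums of $x_t=p^{-1}\{z_t^T(I-\Delta^{-1})z_t-\log\det\Delta\}$. The eigenvalues of $\Delta$ are $(1+\psi)^2$ and $1-\psi^2$, in equal numbers. Hence, up to $O(\psi^3)$,
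$$p^{-1}\mathrm{tr}(I-\Delta^{-1})=\psi-2\psi^2,\qquad p^{-1}\log\det\Delta=\psi-\psi^2,\qquad p^{-1}\mathrm{tr}(\Delta-I)=\psi.$$
It follows that $x_t-\psi(r_t-1)$ has mean $-\psi^2+O(\psi^3)$ before the change and $\psi^2+O(\psi^3)$ after it. Its variance is $O(\psi^4+\psi^2/p)=o(\psi^2)$.

Center the criterion at $k^0$ and evaluate it at $k^0+\lfloor u\psi^{-2}\rfloor$. By Donsker's theorem and Kolmogorov's inequality, it converges weakly, in the uniform norm on $[-1,1]$, to $|u|+B(u)/2$, where $B$ is a two sided Brownian motion.

On the event in the proposition, the minima over $[-a,a]$ and $[-1,1]$ agree. This is a closed condition. For the limit process, the first minimum tends to zero as $a\downarrow0$, while the second is almost surely negative. The portmanteau theorem gives the result. ∎

## Appendix B: Proofs of results in Section 3

Put $N_i=\hat G_i-G$, $\delta_\lambda=\|F_\lambda\circ G\|_F^2$ and $\epsilon=(n\psi^2)^{-1/2}\le1$. Lemma D.1 gives $p/n\le C\epsilon^2g^2$.

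Let $\mathcal S_0=\emptyset$, and $\mathcal S_\lambda=\{e:|G_e|\ge\lambda/2\}$ for $\lambda>0$. With $\pi_\lambda$ as in Lemma C.1(iii),
$$pr\{(F_\lambda)_e=1\}\le\pi_\lambda\qquad\text{for }e\notin\mathcal S_\lambda.\tag{B.1}$$

**Lemma B.1.** *Under the assumptions of Theorem 3.1, there is a nonrandom $\lambda_*\in\mathcal L$ with $\pi_{\lambda_*}\le C_\alpha e^{-cn\psi^2/s}$ such that the event*
$$\mathcal E=\{\hat\lambda\ge\lambda_*,\ \delta_{\hat\lambda}\ge\beta g^2/16\}$$
*has probability at least $1-\alpha/4$.*

**Proof.** We first bound, simultaneously over the grid, the errors
$$\hat\delta_\lambda-\delta_\lambda=\langle F_\lambda\circ G,N_2+N_3\rangle+\langle F_\lambda\circ N_2,N_3\rangle.$$
Replace $F_\lambda$ on the right by any zero–one matrix $M$ that depends only on $\hat G_1$ and has $pr(M_e=1)\le\pi$ for all $e$. By Lemmas C.1(i) and C.2, the second moment is then at most
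$$C\pi(g^2p/n+p^2/n^2)\le C\pi\epsilon^2g^4.$$
Taking $\pi=1$ gives $E|\hat\delta_\lambda-\delta_\lambda|\le C\epsilon g^2$.

For $\lambda=2^i/\sqrt n$ there is a second bound. By (B.1), the entries outside $\mathcal S_\lambda$ contribute at most $C\pi_\lambda^{1/2}g^2\le C2^{-i}g^2$ in $L^1$. Each entry in $\mathcal S_\lambda$ contributes at most $C(|G_e|/\sqrt n+1/n)\le C2^{-i}G_e^2$. Therefore
$$E\sum_{\lambda\in\mathcal L}|\hat\delta_\lambda-\delta_\lambda|\le Cg^2\Big\{\epsilon+\sum_{i\ge0}(\epsilon\wedge2^{-i})\Big\}\le C\sqrt\epsilon\,g^2.$$
For small $\epsilon$, all errors are at most $\beta g^2/32$ with probability at least $1-\alpha/8$.

Next let $\bar\lambda^2=c_2\psi^2/s$, where $c_2$ is so small that $\bar\lambda\le1$ and $12ps\bar\lambda^2\le\beta g^2/2$. Let $K\ge1$ be large in terms of $\alpha$.

If $n\bar\lambda^2<K$, take $\lambda_*=0$, so that $\delta_{\lambda_*}=g^2$. Otherwise take $\lambda_*\in\mathcal L\cap(\bar\lambda/2,\bar\lambda]$. By Lemma D.1, the entries with $|G_e|\ge2\lambda_*$ have squares summing to at least $\beta g^2/2$. Each is missed by $F_{\lambda_*}$ with probability at most $\pi_{\lambda_*}$. Markov's inequality gives $\delta_{\lambda_*}\ge\beta g^2/4$, except with probability $2\pi_{\lambda_*}\le\alpha/8$. The stated bound on $\pi_{\lambda_*}$ holds in both cases.

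On the two good events, $|\hat\delta_0-g^2|\le g^2/32$ and $\hat\delta_{\lambda_*}\ge7\beta g^2/32\ge\beta\hat\delta_0/8$. Hence $\hat\lambda\ge\lambda_*$, and $\delta_{\hat\lambda}\ge\beta\hat\delta_0/8-\beta g^2/32\ge\beta g^2/16$. ∎

**Proof of Theorem 3.1.** Write $F=F_{\hat\lambda}$, $\delta=\delta_{\hat\lambda}$ and $\mathcal S=\mathcal S_{\lambda_*}$. Both $F$ and $\mathcal E$ depend only on blocks 1–3. We claim that, for any random matrix $Y$ independent of blocks 1–4,
$$E\,1_{\mathcal E}\langle A,Y\rangle^2\le Cg^2\|\Gamma_Y\|+C\pi_{\lambda_*}(p/n)\|\Gamma_Y\|_F.\tag{B.2}$$

Split $A=A_1+A_2$ with $A_1=F\circ\{G+(N_4)_{\mathcal S}\}$. Either $\mathcal S$ is empty or $|\mathcal S|\le4g^2/\lambda_*^2\le4ng^2$. Thus $E\|A_1\|_F^2\le Cg^2$, which gives the first term of (B.2).

Next, $1_{\mathcal E}A_2=M\circ N_4$, where $M=1_{\mathcal E}F_{\mathcal S^c}$ is entrywise at most $(F_{\lambda_*})_{\mathcal S^c}$. The second term of (B.2) follows from (B.1) and Lemmas C.1(i) and C.2.

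*Means.* Put $Y_1=[\hat\Sigma_5,\Sigma]$, $Y_2=[\hat\Sigma_5,\Delta]-G$ and $Y_3=N_5$. Given blocks 1–5, the means of $x_t$ for a new observation from $P$ and from $Q$ are, respectively,
$$-\tfrac12\langle A,G\rangle+\langle A,Y_1-\tfrac12Y_3\rangle\qquad\text{and}\qquad\tfrac12\langle A,G\rangle+\langle A,Y_2-\tfrac12Y_3\rangle.$$
By (B.2) and Lemma C.1(i), each $1_{\mathcal E}\langle A,Y_i\rangle$ has second moment at most $C\epsilon^2g^4$. The same bound holds for $\langle A,G\rangle-\delta=\langle F\circ G,N_4\rangle$.

For small $\epsilon$, all four quantities are at most $\delta/16$ in absolute value on $\mathcal E$, outside an event of probability $\alpha/4$. The first mean is then at most $-\delta/4$, and the second is at least $\delta/4$.

*Variances.* Let $v$ be the larger of the two conditional variances of $x_t$. By (B.2) and Lemma C.1(ii),
$$E\,1_{\mathcal E}v\le Cg^2(1+p\omega^2+g^2+p/n)+C\pi_{\lambda_*}p^2/n\le C_\alpha g^4R.$$
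Here we used $g^2\ge cp\psi^2$ and $n\psi^2\ge1$. By Markov's inequality, $v\le C_\alpha\delta^2R$ on $\mathcal E$, outside a further event of probability $\alpha/4$.

Given blocks 1–5, the scores $x_{n+1},\dots,x_{T-n}$ are independent. Apply Lemma D.2 with $\rho=\delta/4$ and $m=\lceil C_\alpha R\rceil$, enlarging $C_\alpha$ so that its failure probability is at most $\alpha/4$. ∎

**Proof of Corollary 3.1.** We have $R\le C\psi^{-2}=C\epsilon^2n$. So for $n\psi^2$ large, Theorem 3.1 gives $|\hat k-k^0|\le L$ with probability at least $1-\alpha/2$.

On this event $W(k^0)-W(\hat k)\le U^-\vee U^+$. Here $U^-$ is the largest partial sum of $x_{k^0},x_{k^0-1},\dots$, and $U^+$ is that of $-x_{k^0+1},-x_{k^0+2},\dots$. The sums have between $0$ and $L$ terms, with indices in $(n,T-n]$.

Given blocks 1–5, the maxima of the $b$ early runs, including the empty sum, are independent and identically distributed. They are independent of $U^-$, and each dominates it stochastically. Hence $pr(U^->q)\le1/(b+1)\le\alpha/4$. The same holds for $U^+$, which proves coverage.

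For the length, use the bounds on the means and variances from the preceding proof. Apply Lemma D.2 to $W$ and to the $2b$ runs, with $m=\lceil C_\alpha R\rceil$. With probability at least $1-\alpha$, we get $q\le m\rho/2$ and $W(k)>W(k^0)+m\rho/2$ whenever $|k-k^0|\ge m$. Since $W(\hat k)\le W(k^0)$, it follows that $\hat I\subset(k^0-m,k^0+m)$. ∎

## Appendix C: Deviation bounds

**Lemma C.1.** *Suppose Conditions A and B hold and $n\ge6$. Let $\hat\Sigma,\hat\Delta,\hat G$ come from one pair of blocks.*

*(i) If $Y$ is $\hat G-G$, $[\hat\Sigma,\Delta]-G$ or $[\hat\Sigma,\Sigma]$, then $\|\Gamma_Y\|\le\|\Gamma_Y\|_F\le Cp/n$ and $EY_e^2\le C/n$.*

*(ii) If $Y=[\hat\Sigma,zz^T]$ for an independent $z$ with law $P$ or $Q$, then $\|\Gamma_Y\|_F\le Cp$ and $\|\Gamma_Y\|\le C(1+p\omega^2+g^2+p/n)$.*

*(iii) For $0\le\lambda\le1$, $pr(|\hat G_e-G_e|\ge\lambda/2)\le\pi_\lambda:=8\exp(-c_1n\lambda^2)$, where $c_1>0$ depends only on $\sigma$.*

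**Proof.** Let $w,x$ be independent, each with law $P$ or $Q$, and put
$$h=h(w,x)=[ww^T,xx^T]=(w\circ w\circ x)x^T-(x\circ x\circ w)w^T.$$
For unit vectors $a,b$, conditioning on $w$ and using (2.1) gives
$$E\{(a\circ w\circ w)^Tx\cdot b^Tx\}^2\le C\sum_ja_j^2Ew_j^4\le C.$$
The other term of $h$ is symmetric. The singular value decomposition and Minkowski's inequality then give $E\langle B,h\rangle^2\le C\|B\|_*^2$ for every matrix $B$.

Also $E\|w\circ w\circ x\|_2^2\|x\|_2^2=\sum_{j,k}Ew_j^4\,Ex_j^2x_k^2\le Cp^2$, so $E\|h\|_*^2\le Cp^2$. For an independent copy $h'$, we conclude that
$$\|\Gamma_h\|_F^2=E\langle h,h'\rangle^2\le Cp^2,\qquad Eh_e^2\le C.$$

(i) The matrix $\hat G$ is the average of $h(w_a,x_b)$ over all pairs of observations from the two blocks. Grouping the pairs by $b-a$ modulo $n_1$ writes it as an average of means of $n_1$ independent copies of $h$. Jensen's inequality gives $\Gamma_Y\preceq\Gamma_h/n_1$.

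The other two matrices are centered means of $n_1$ independent copies of $E(h\mid w)$, so they obey the same bound. The Frobenius norm is monotone on positive semidefinite matrices, and (i) follows.

(ii) Jensen's inequality gives $\Gamma_Y\preceq\Gamma_h$, which is the first bound. For the second, fix $B$ with $\|B\|_F=1$. Conditioning on $z$ gives
$$E\langle B,[\hat\Sigma-\Sigma,zz^T]\rangle^2\le\|\Gamma_h\|/n_1\le Cp/n.$$
It remains to treat $\langle B,[\Sigma,zz^T]\rangle=z^TKz$, where $K=\mathrm{dg}(\Sigma)B-\mathrm{dg}(B\Sigma)$ and $\|K\|_F\le C$.

Suppose first that $z\sim P$. The matrix $K\Sigma$ has zero diagonal, so $(\Sigma K^Tz)_j$ does not involve $z_j$. By (2.1),
$$z^TKz=(\Sigma^{-1}z)^T\Sigma K^Tz=\sum_j\varepsilon_j\,(\Sigma^{-1})_{jj}(\Sigma K^Tz)_j.$$
Lemma 2.1 bounds the second moment by $C(1+p\omega^2)$.

For $z\sim Q$, use the identity
$$[\Sigma,zz^T]_{jk}=\frac{\Sigma_{jj}}{\Delta_{jj}}[\Delta,zz^T]_{jk}+\frac{z_j^2}{\Delta_{jj}}G_{jk}.$$
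The first part is handled as above, with $Q$ in place of $P$. The second, paired with $B$, has $L^2$ norm at most $C\sum_j\|B_{j\cdot}\|_2\|G_{j\cdot}\|_2\le Cg$.

(iii) We have $\hat G_{jk}=\hat\Sigma_{jj}\hat\Delta_{jk}-\hat\Delta_{jj}\hat\Sigma_{jk}$. Its error is below $\lambda/2$ if all four sample moments are within $c\lambda$ of their means. Each is an average of independent subexponential variables, so Bernstein's inequality applies. ∎

**Lemma C.2.** *Let $M,X,Y$ be independent random matrices, with $X,Y$ square integrable. Suppose $M$ has zero–one entries and $pr(M_e=1)\le\pi$ for all $e$. Then $E\langle M\circ X,Y\rangle^2\le\pi\|\Gamma_X\|_F\|\Gamma_Y\|_F$.*

**Proof.** The left side equals $\sum_{e,f}E(M_eM_f)\,\Gamma_X(e,f)\,\Gamma_Y(e,f)$. Use $0\le E(M_eM_f)\le\pi$ and the Cauchy–Schwarz inequality. ∎

## Appendix D: Auxiliary results

**Lemma D.1.** *Under Conditions A and B, $\xi\le Cg$. There is also a set $U$ of at most $3ps$ entries with $\|G_U\|_F^2\ge\beta g^2$.*

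**Proof.** Put $V=\mathrm{dg}(\Delta)\,\mathrm{dg}(\Sigma)^{-1}$ and $G_0=\Delta-V\Sigma$, so that $G=\mathrm{dg}(\Sigma)G_0$. Let
$$H=\Delta^{-1}G_0\Sigma^{-1}=\Sigma^{-1}-\Delta^{-1}V.$$
Its support $U$ has at most $p(2s+1)\le3ps$ entries. Moreover
$$\|H\|_F\le\kappa^{-2}\|G_0\|_F,\qquad\langle H,G_0\rangle=\|\Delta^{-1/2}G_0\Sigma^{-1/2}\|_F^2\ge\sigma^{-4}\|G_0\|_F^2.$$
The Cauchy–Schwarz inequality gives $\|(G_0)_U\|_F\ge(\kappa/\sigma^2)^2\|G_0\|_F$. As $\kappa\le\Sigma_{jj}\le\sigma^2$, the second assertion follows.

For the first, use $(\Sigma^{-1})_{-j,j}=-(\Sigma^{-1})_{jj}\mu_j$ and its analogue for $\Delta$. They give
$$H_{-j,j}=-(\Sigma^{-1})_{jj}\,\eta_j-H_{jj}\gamma_j.$$
Hence $\|\eta_j\|_2\le C\|H_{\cdot j}\|_2$, and $\xi\le C\|H\|_F\le Cg$. ∎

**Lemma D.2.** *Let $x_t$ be independent with variances at most $v$, and let $\rho>0$. Suppose $Ex_t\le-\rho$ for $t\le k^0$ and $Ex_t\ge\rho$ for $t>k^0$. Let $W$ be their partial sum process and $m\ge1$ an integer. With probability at least $1-16v/(m\rho^2)$,*
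$$W(k)-W(k^0)>|k-k^0|\rho/2\qquad\text{whenever }|k-k^0|\ge m.$$
*Along a fixed run of such variables with means at most $-\rho$, all partial sums are below $m\rho/2$ with probability at least $1-8v/(m\rho^2)$.*

**Proof.** Let $S_\ell$ be centered partial sums. The inequality of Hájek and Rényi (1955) states that $pr(\max_\ell a_\ell|S_\ell|\ge u)\le u^{-2}v\sum_\ell a_\ell^2$ for nonincreasing positive weights $a_\ell$. Take $a_\ell=1/(\ell\vee m)$ and $u=\rho/2$, and note that $\sum_\ell a_\ell^2\le2/m$. Apply this on each side of $k^0$, or along the run. ∎

**Theorem D.1** (Ihara–Bass formula; Bass, 1992). *Let $\mathcal H$ be a loopless multigraph with $p$ vertices and $|\mathcal H|$ edges. Let $\nu_k$ count its closed walks of length $k$, with marked start and direction, in which no step reverses the preceding edge, read cyclically. If $\theta>0$ and $\theta\max_j\deg j<1$, then*
$$\zeta_{\mathcal H}:=\exp\Big(\sum_{k\ge2}\frac{\nu_k\theta^k}k\Big)=\frac{(1-\theta^2)^{p-|\mathcal H|}}{\det\{I-\theta A_{\mathcal H}+\theta^2(D_{\mathcal H}-I)\}}.$$

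In the notation of Appendix A, this gives $\zeta_{\mathcal H}\ge1$ and $\det\Omega_{\mathcal H}=(1-\theta^2)^{-|\mathcal H|}/\zeta_{\mathcal H}$.
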